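# Deciding Bounded Regret for Bandits With Cool-Down Periods Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with cool-down periods, a success takes the selected arm out of play for a fixed number of rounds. An agent that always selects the best active arm therefore samples some inferior arms at no cost in regret. This paper asks which arms these are. We characterize them by a covering problem that depends only on the cool-down durations, listed in order of success rate. When the durations are known, Thompson Sampling has bounded regret if every arm is of this kind, and otherwise every consistent policy has at least logarithmic regret. Our main result is that deciding which case holds is PSPACE-complete. It is NP-complete when the durations are written in unary.

## 1 Introduction

In the stochastic multi-armed bandit, a consistent agent must keep sampling inferior arms, and pays logarithmic regret for doing so (Lai & Robbins, 1985). This cost can disappear when the environment forces the agent to explore, as happens with sufficiently diverse contexts (Hao et al., 2020).

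Limited availability is another source of forced exploration. In sleeping bandits, the environment chooses the active arms (Kleinberg et al., 2010). In blocking bandits, every selection disables its arm for a fixed time, and Basu et al. (2019) observed that the arms used by the greedy schedule are then explored for free. Zhu & Liu introduced bandits with cool-down periods, in which only a *success* disables an arm. Their regret bounds depend on a set of *important arms*, meant to be those that are frequently the best active arm. They obtain this set from a schedule in which every selection succeeds.

Failures, however, shift the cool-downs relative to one another. We ask which arms are important once failures are allowed, and whether this can be determined efficiently. The question has a direct meaning in two applications proposed by Zhu & Liu.

**Channel Allocation** A radio always tries the most reliable free channel. Will it ever need a given backup channel?

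**Gaming** A player always uses the strongest ability that is ready. Will every ability eventually be used?

### 1.1 Contributions

1. We characterize the important arms. There are instances in which all $M$ arms are important although the failure-free schedule uses only four.

2. We show that Thompson Sampling has bounded regret exactly when all arms are important, and that no consistent policy has bounded regret otherwise.

3. We prove that deciding between these cases is PSPACE-complete for binary durations and NP-complete for unary durations. It is just as hard to distinguish $M$ important arms from at most $M^\varepsilon$.

### 1.2 Problem Formulation

There are $M\ge2$ arms with success rates $1>p_1>\dots>p_M>0$ and integer cool-down durations $l_k\ge0$. We call $L_k=l_k+1$ the *period* of arm $k$, and put $\Lambda=\sum_kL_k$.

All arms are active in round 1. In round $t$ the agent selects an arm $a(t)$. An active arm $k$ pays 1 with probability $p_k$ and 0 otherwise. An inactive arm pays 0. After paying 1 in round $t$, arm $k$ is inactive in rounds $t+1,\dots,t+l_k$. The agent knows the durations, and hence the active set $\mathcal A(t)$. It knows neither the success rates nor their order.

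Let $a^*(t)=\min\mathcal A(t)$. The regret is

$$R(T)=\mathbf E\sum_{t\le T:\ \mathcal A(t)\neq\emptyset}\Big(p_{a^*(t)}-p_{a(t)}\mathbf 1\{a(t)\in\mathcal A(t)\}\Big).$$

A *mistake* is a round with $\mathcal A(t)\ne\emptyset$ and $a(t)\ne a^*(t)$. Up to round $T$, let $W(T)$ count the mistakes and let $N_k(T)$ count the selections of arm $k$ while it is active. On a fixed instance, $R(T)=\Theta(\mathbf EW(T))$.

A policy is *consistent* if $R(T)=o(T^b)$ for every $b>0$ and every assignment of distinct success rates in $(0,1)$ to the arms.

### 1.3 Technical Challenges

**Little Structure to Program:** A reduction can choose only one integer per arm. The policy is fixed, and no arm influences the arms ranked above it.

**Arbitrary Failures:** Every finite pattern of failures has positive probability. A reduction must therefore exclude every pattern that could corrupt its computation and reach the last arm. We use a counting argument that leaves no room for an unintended success.

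**Loss of Memory:** A run of failures returns the system to its initial state. We must arrange that the last arm is reached only after exponentially many consecutive correct steps.

## 2 Algorithms

We study two existing policies.

**The Benchmark** This policy knows the order of the arms and selects $a^*(t)$. It has zero regret.

**Thompson Sampling** This is Algorithm 1 of Zhu & Liu. For each active arm $k$, it independently draws
$$\theta_k\sim\mathrm{Beta}\big(1+S_k,\ 1+N_k(t-1)-S_k\big),$$
where $S_k$ counts the earlier successes of arm $k$. It selects the active arm with the largest draw.

## 3 Additional Concepts

### 3.1 Important Arms

An arm is *important* if the benchmark selects it in some round with positive probability. Let $\kappa$ be the number of important arms. We write $\mathcal I$ for the set defined by Zhu & Liu, which consists of the arms that the benchmark keeps selecting when no selection fails.

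### 3.2 Passable Lists

A set of integers is *$d$-separated* if distinct elements differ by at least $d$.

A *step of period $L$* acts on a set $F\subseteq\mathbb Z$ as follows. Choose an $L$-separated set $H\subseteq F$ of *heads*. A head $h$ *covers* the open interval $(h,h+L)$. The result of the step is the set of covered points of $F$. In particular, the heads are removed.

A list $(L_1,\dots,L_k)$ is *passable* if steps of these periods, applied in order to $F_0=\mathbb Z$, can produce sets $F_1,\dots,F_k$ with $F_k\neq\emptyset$. Heads represent successes, and $F_i$ represents the rounds in which arms $1,\dots,i$ are all inactive. Every prefix of a passable list is passable.

The *trace* of a point $x\in F_k$ is built backwards. Put $Q_k=\{x\}$, and obtain $Q_{i-1}$ from $Q_i$ by adding the heads of step $i$ that cover a point of $Q_i$. Then
$$Q_i\subseteq F_i\cap[x-l_{i+1}-\dots-l_k,\ x].$$

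## 4 Theoretical Results and Comparisons

### 4.1 Important Arms and Regret

**Theorem 1** (Characterization). *Arm $k$ is important if and only if $(L_1,\dots,L_{k-1})$ is passable. Hence the important arms are $1,\dots,\kappa$, and $\kappa$ depends only on the ordered list of durations. Under the benchmark, $\liminf_T N_k(T)/T>0$ almost surely for every $k\le\kappa$.*

**Theorem 2** (Dichotomy). *Thompson Sampling has $R(T)=O(\log T)$ on every instance. If $\kappa=M$, it has $R(T)=O(1)$. If $\kappa<M$, there is a constant $c>0$, depending only on the instance, such that every consistent policy has $\liminf_TR(T)/\log T\ge c$.*

**Remark 1** (Comparison with earlier regret results). Theorem 1 of Zhu & Liu states a positive logarithmic lower bound for every instance. Theorem 2 shows that this needs correction: with two arms and $l_1\ge1$, the regret is bounded. The idea of free exploration through unavailability is due to Basu et al. (2019). Our proof combines it with Theorem 1, the Thompson Sampling analysis of Agrawal & Goyal (2017), and the usual change of measure.

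### 4.2 Computational Complexity

**Theorem 3** (Main Result). *Given $l_1,\dots,l_M$, deciding whether $\kappa=M$ is PSPACE-complete if the durations are written in binary, and NP-complete if they are written in unary. For every fixed $\varepsilon\in(0,1)$, both hardness results hold under the promise that either $\kappa=M$ or $\kappa\le M^\varepsilon$.*

Let $c^*$ be the infimum of $\liminf_TR(T)/\log T$ over consistent policies. By Theorem 2, $c^*=0$ exactly when $\kappa=M$.

**Corollary 1.** *Deciding whether Thompson Sampling has bounded regret on a given instance is PSPACE-complete, and so is deciding whether any consistent policy does. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm approximates $c^*$ within any multiplicative factor. For unary durations the same statements hold with NP in place of PSPACE.*

**Remark 2** (Comparison with earlier hardness results). Optimal control is PSPACE-hard for restless bandits (Papadimitriou & Tsitsiklis, 1999), and optimal scheduling is conditionally hard for blocking bandits (Basu et al., 2019). Those results concern finding a good policy. Here the benchmark is a fixed priority rule, and an efficient learner attains the optimal order of regret. The hard task is to say what that order is. Closer in subject, Boone & Maillard (2025) show that evaluating regret lower bounds is $\Sigma_2^{\mathrm P}$-hard for general classes of Markov decision processes. Corollary 1 gives a completeness result for one concrete bandit model, and concerns only whether the constant is zero.

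**Sketched proof of Theorem 3:** We reduce from periodic satisfiability, in which a formula relates each truth assignment in a sequence to the next one. The construction has four groups of arms.

The first group forces the surviving rounds to be at least $G$ apart. The second and third groups ensure that each round surviving them closes a *frame* of $P$ such rounds, all of which are needed. The gaps in a frame may exceed $G$ slightly, and these excesses encode a truth assignment. The third group checks the clauses, and the second carries information between frames. The fourth group has doubling periods and forces exponentially many consecutive frames.

Complete proofs are in Appendices A and B.

## 5 Numerical Example

Let $(l_1,l_2,l_3,l_4)=(2,3,1,6)$. The table shows two runs of the benchmark. A star marks a failure.

| Round | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
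| No failures | 1 | 2 | 3 | 1 | 3 | 2 | 1 | 3 | 4 | 1 | 2 | 3 |
| Two failures | 1 | 2\* | 2 | 1 | 3 | 4 | 1 | 2\* | 2 | 1 | 3 | **5** |

The first run has period 9, so $\mathcal I=\{1,2,3,4\}$. The second run reaches arm 5, which by Theorem 1 is the best active arm in a positive fraction of rounds. This is a counterexample to the second assertion of Lemma 1 of Zhu & Liu. The padding in Appendix B.5 extends the example to $|\mathcal I|=4$ and $\kappa=M$ for every $M\ge5$.

## 6 Further Discussions

### 6.1 Tractable Cases

If $\sum_{i<k}1/L_i<1$, then arm $k$ is important. Indeed, in a run without failures arm $i$ fills at most $\lceil T/L_i\rceil$ of the first $T$ rounds, so arms $1,\dots,k-1$ cannot fill them all.

In the other direction, if arm $k$ is important, then the $j$-th smallest of $l_1,\dots,l_{k-1}$ is at least $j$. This is because arms that are inactive together must have succeeded in distinct rounds.

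When $l_1\ge\dots\ge l_M$, this necessary condition is also sufficient, since $k-1$ consecutive successes then reach arm $k$. So when better arms have longer cool-downs,
$$\kappa=\min\Big\{M,\ \min_i\,(i+l_i)\Big\}.$$

### 6.2 Rarely Selected Arms

Theorem 2 is asymptotic, and its constants can be very large. Take $l_i=2^{i-1}$. All arms are important, since step $i$ can use the odd multiples of $2^{i-1}$ as heads. By Lemma 4 below, $F_{i-1}$ is always $2^{i-1}$-separated, so every point of $F_i$ has its head exactly $2^{i-1}$ rounds earlier. The benchmark thus reaches arm $M$ only after $2^{M-1}-1$ consecutive successes. Simulation is therefore not a reliable way to find $\kappa$.

## 7 Conclusion

With known cool-down durations, exploration is free exactly when the periods of the best $M-1$ arms form a passable list. Thompson Sampling obtains bounded regret whenever this holds, although recognizing the condition is PSPACE-complete. We leave open whether the problem becomes tractable if each duration may be changed by a small constant factor.

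## References

S. Agrawal and N. Goyal. Near-optimal regret bounds for Thompson sampling. *Journal of the ACM*, 64(5), 2017.

S. Basu, R. Sen, S. Sanghavi and S. Shakkottai. Blocking bandits. *NeurIPS*, 2019.

V. Boone and O.-A. Maillard. The regret lower bound for communicating Markov decision processes. arXiv preprint, 2025.

B. Hao, T. Lattimore and C. Szepesvári. Adaptive exploration in linear contextual bandit. *AISTATS*, 2020.

R. Kleinberg, A. Niculescu-Mizil and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 80, 2010.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

O. Marchal and J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electronic Communications in Probability*, 22, 2017.

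J. B. Orlin. The complexity of dynamic languages and dynamic optimization problems. *STOC*, 1981.

C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research*, 24(2), 1999.

J. Zhu and B. Liu. Thompson sampling for bandits with cool-down periods. *Transactions on Machine Learning Research*. OpenReview 1fvOZS2mXm.

## A Regret Analysis

### A.1 Preliminaries

**Lemma 1** (Known facts).

*(a) (Agrawal & Goyal, 2017, Lemma 2.9.) Let $0<y<p<1$ and $S\sim\mathrm{Bin}(n,p)$. Let $q_n$ be the mass that $\mathrm{Beta}(S+1,n-S+1)$ gives to $(y,1]$. Then $\sum_{n\ge0}\mathbf E[1/q_n-1]<\infty$.*

*(b) (Marchal & Arbel, 2017.) If $\theta\sim\mathrm{Beta}(\alpha,\beta)$ and $x>0$, then $\mathbf P(\theta>\mathbf E\theta+x)\le e^{-2(\alpha+\beta+1)x^2}$.*

*(c) (Bretagnolle–Huber; Lattimore & Szepesvári, 2020, Theorem 14.2.) For probability measures $\mathbf P,\mathbf P'$ and an event $A$, we have $\mathbf P(A)+\mathbf P'(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbf P,\mathbf P')}$.*

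### A.2 Important Arms

**Lemma 2.** *(a) If $(L_1,\dots,L_{k-1})$ is passable, there is a string of at most $\Lambda$ outcomes after which the benchmark, started with all arms active, selects arm $k$.*

*(b) Under any policy, if $a^*(t)=k$ and no mistake occurs in rounds $t-\Lambda,\dots,t-1$, then $(L_1,\dots,L_{k-1})$ is passable.*

*Proof.* (a) Take the trace of some $x\in F_{k-1}$ and put $H_i=Q_{i-1}\setminus Q_i$. Start the benchmark at time $\min Q_0$. Prescribe a success at each time in $Q_0\setminus\{x\}$, and a failure at every other time before $x$.

We show by induction on time that the success at each $h\in H_i$ belongs to arm $i$. For every $j<i$ we have $h\in Q_j$, so a point of $H_j$ covers $h$ and arm $j$ is inactive. Arm $i$ is active because $H_i$ is $L_i$-separated. So the benchmark selects arm $i$. In the same way, arms $1,\dots,k-1$ are inactive at time $x$, while arm $k$ has never succeeded.

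(b) Put $Q_{k-1}=\{t\}$. For $i=k-1,\dots,1$, let $H_i$ be the set of success times of arm $i$ whose cool-down contains a point of $Q_i$, and put $Q_{i-1}=Q_i\cup H_i$. All these times lie in $[t-\Lambda,t]$. No round in $H_i$ is a mistake, so arms $1,\dots,i-1$ are inactive in it. By downward induction, arms $1,\dots,i$ are inactive in every round of $Q_i$, and so $H_i$ covers $Q_i$. By upward induction, the sets $H_i$ are valid heads and give $F_i\supseteq Q_i$. ∎

**Lemma 3.** *Consider any policy. If $(L_1,\dots,L_{k-1})$ is passable, there is $c>0$ such that*
$$\mathbf P\big(N_k(T)+W(T)<cT\big)\le e^{-cT}\quad\text{for all large }T.$$
*Otherwise $N_k(T)\le(\Lambda+1)W(T)$.*

*Proof.* Generate outcomes from independent uniform variables $U_t$, an active arm $i$ succeeding when $U_t\le p_i$. Then $U_t\le p_M$ forces a success and $U_t>p_1$ forces a failure.

Divide time into blocks of $2\Lambda+1$ rounds. Call a block good if its variables force $\Lambda$ failures followed by the string of Lemma 2(a). Blocks are good independently, each with probability at least $\min(p_M,1-p_1)^{2\Lambda}$. The failures make every arm active, so a good block contains a mistake or an active selection of arm $k$. Hoeffding's inequality gives the first claim.

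If the list is not passable, Lemma 2(b) shows that every active selection of arm $k$ is a mistake or follows one by at most $\Lambda$ rounds. ∎

*Proof of Theorem 1:* Apply Lemma 3 with $W\equiv0$, and use the Borel–Cantelli lemma. ∎

### A.3 The Dichotomy

*Proof of Theorem 2:* Let $\epsilon=\frac12\min\{p_M,\min_i(p_i-p_{i+1})\}$ and $C=4/\epsilon^2$. Call an active selection of arm $j$ in round $t$ *early* if $N_j(t-1)\le C\log t$. In Part 1 we regard the outcomes of each arm's active selections as drawn in advance.

**Part 1: logarithmic upper bound.** First consider rounds in which $a^*(t)=i$ and every active draw is at most $p_i-\epsilon$. Given the history, let $q$ be the probability that $\theta_i>p_i-\epsilon$, and let $\beta$ be the probability that all other active draws are at most $p_i-\epsilon$. Such a round has probability $(1-q)\beta$, while arm $i$ is selected with probability at least $q\beta$. The expected number of these rounds is therefore at most the expected sum of $1/q-1$ over the selections of arm $i$. This is finite by Lemma 1(a).

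In every other mistake, the selected arm $j$ has $\theta_j>p_j+\epsilon$. By Hoeffding's inequality, the expected number of selections of $j$ with posterior mean above $p_j+\epsilon/2$ is finite. If the posterior mean is at most $p_j+\epsilon/2$ and $N_j(t-1)>C\log t$, then Lemma 1(b) bounds the probability of $\theta_j>p_j+\epsilon$ by $t^{-2}$. Hence

$$\mathbf EW(T)\le O(1)+\mathbf E[\text{number of early selections up to round }T]. \tag{1}$$

Each arm has at most $1+C\log T$ early selections, so $\mathbf EW(T)=O(\log T)$.

**Part 2: $\kappa=M$.** The $(n+1)$-th active selection of arm $j$ is early only if $N_j(T_n)\le n$, where $T_n=\lceil e^{n/C}\rceil-1$. Take $c$ from Lemma 3. For large $n$ we have $n\le cT_n/2$, so Markov's inequality and Part 1 give

$$\mathbf P(N_j(T_n)\le n)\le e^{-cT_n}+\mathbf P\big(W(T_n)\ge cT_n/2\big)=O\Big(\frac{\log T_n}{T_n}\Big).$$

This is summable in $n$, so the right side of (1) is bounded.

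**Part 3: $\kappa<M$.** Let $\mathbf P'$ be the law obtained by replacing $p_M$ with a fixed $p'\in(p_1,1)$. Under $\mathbf P'$ this arm ranks first, so it is important. Let $c$ be its constant from Lemma 3, and let $A=\{N_M(T)\ge cT/2\}$.

For a consistent policy, the two parts of Lemma 3 and Markov's inequality give $\mathbf P(A)+\mathbf P'(A^c)=o(T^{b-1})$ for every $b>0$. By the chain rule, the divergence between the laws of the first $T$ rounds is $\mathbf EN_M(T)\,K(p_M,p')$, where $K$ is the Bernoulli divergence. Lemmas 1(c) and 3 now give

$$\mathbf EW(T)\ge\frac{\mathbf EN_M(T)}{\Lambda+1}\ge\frac{(1-o(1))\log T}{(\Lambda+1)K(p_M,p')}.$$

Each mistake costs at least $2\epsilon$, which completes the proof. ∎

## B Complexity Analysis

Symbols introduced in this appendix are local to it.

### B.1 Preliminaries

An instance of *periodic satisfiability* is a CNF formula $\varphi(u,u')$ with $u,u'\in\{0,1\}^n$. The question is whether some sequence $(u(f))_{f\in\mathbb Z}$ satisfies $\varphi(u(f),u(f+1))$ for all $f$. This problem is PSPACE-complete (Orlin, 1981; Papadimitriou, 1994, Chapter 19). Without primed variables it is ordinary satisfiability.

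We may assume that clauses are nonempty. We may also assume that primed variables are never negated, after adding for each variable a second one constrained to be its complement.

Put $J=2^{n+1}$ in general, and $J=2$ if there are no primed variables. If $u(1),\dots,u(J)$ satisfy $\varphi(u(f),u(f+1))$ for $1\le f<J$, then the instance is satisfiable. In the general case, this is because two of the assignments coincide and the segment between them can be repeated.

**Lemma 4.** *Suppose that $F$ is $d$-separated and a step of period at most $2d$ produces $F'$. Then $F'$ is $2d$-separated, and a point of $F$ lies strictly between any two points of $F'$.*

*Proof.* Let $x\in F'$. The interval $(x-2d,x)$ contains at most one point of $F$, and it contains the head covering $x$. So every earlier point of $F'$ is at most $x-2d$ and precedes that head. ∎

### B.2 The Construction

Let $s$ be the number of literal occurrences in $\varphi$. Put

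$$m=s+n+1,\quad q=m+2n+1,\quad B=4q,\quad E=4n+1,\quad N=EB,\quad P=(N+1)^2.$$

Let $G$ be the least power of two exceeding $JE$, and let $D=PG+E$.

**Blocks.** For $1\le r\le E$, *block* $r$ consists of the integers in $((r-1)B,rB]$. For $1\le i\le n$, put
$$r_i=n+i,\qquad v_i=r_iB,\qquad z_i=(2r_i-1)B.$$
Blocks $n+1,\dots,E$ are assigned as follows.

| Block | Owner | Top index |
|---|---|---|
| $r_i$ | $\neg u_i$ | $v_i$ |
| $2r_i-1$ | $u_i'$ | $z_i$ |
| $2r_i$ | $u_i$ | $2v_i$ |
| $E$ | the constant *true* | $N$ |

**Demands.** A *demand* is a set of pairs (index, threshold). There are three kinds.

- Each clause gives a demand with one pair per literal occurrence. If the $h$-th occurrence in $\varphi$ is of the literal owning block $r$, its pair is $(rB-2-h,\ r)$.
- Each $i$ gives the demand $\{(z_i+1,0)\}$.
- The last demand is $\{(N-3,E)\}$.

There are $m$ pairs in all, with distinct indices. Partition $\{q,\dots,q+m-1\}$ into intervals, one per demand, each as long as its demand has pairs. The *target* of a demand is the top of its interval.

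**Local arms.** Let
$$\Sigma=\{q,\dots,q+m-1\}\cup\{v_i-1,\ z_i:1\le i\le n\},$$
so that $|\Sigma|=q-1$. The *labels* are the elements of $\{1,\dots,N\}\setminus\Sigma$. There is one local arm for each label $a$, and it has one of two types.

- A *request* $(a,w,r)$ has period $(a-w)G+r$. Each pair $(a,r)$ of a demand with target $w$ gives the request $(a,w,r)$. Each $i$ gives the *variable request* $(2v_i,v_i,r_i)$.
- Every other label $a$ gives a *cap*, of period $aG+\lceil a/B\rceil+1$.

For every request, $w\ge q$ and $a+1$ is also a label. Every local period is at most $(N+1)G$.

**The list.** The periods appear in the following order.

1. *Spacers*, of periods $2,4,\dots,G$.
2. *Long arms*, $P-N+n-1$ in number. The first has period $PG$ and the others have period $D-G$.
3. *Local arms*, in decreasing order of label.
4. *Counters*, of periods $2PG,4PG,\dots,JPG$, followed by one of period $JD+1$.

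The list can be computed in polynomial time. When $J=2$, its periods are polynomially bounded. We show that it is passable if and only if $\varphi$ is satisfiable.

**Frames.** A *frame* ending at $y$ is a set of points
$$y-aG-e_a\quad(0\le a<P),\qquad 0=e_0\le e_1\le\dots\le e_{P-1}<G.$$
We call the point with index $a$ *cell* $a$, and call $e_a$ its *depth*. Higher cells are earlier in time. The following fact is immediate from the periods.

> (★) A head of request $(a,w,r)$ at cell $a$ covers every cell strictly between $w$ and $a$, and no cell below $w$. It covers cell $w$ if and only if $e_a-e_w<r$.

### B.3 Satisfiable Formulas Give Passable Lists

Let $(u(f))$ be a satisfying sequence. For each $f\in\mathbb Z$, form a frame ending at $fD$ with these depths:

- $0$ in blocks $1,\dots,n$;
- $r-1+b$ in block $r>n$, where $b$ is the truth value of the block's owner under $(u(f),u(f+1))$;
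- $E$ above index $N$.

The depths are nondecreasing, and the union $X$ of the frames is $G$-separated. We now choose heads and track a subset of the surviving points.

**Spacers.** Let $X_i=\{x-k2^i:x\in X,\ 0\le k<G/2^i\}$. For period $2^i$, use the heads $X_i-2^{i-1}\subseteq X_{i-1}$. They are $2^i$-separated and cover $X_i$. Thus $X$ survives.

**Long arms.** In every frame, the long arms take as heads the cells $P-1,P-2,\dots,N+1,z_n,\dots,z_1$, in this order. Consecutive heads of one arm are at least $PG$ apart. Each head covers all lower cells of its frame.

The head at $z_i$ must also cover the cells above $z_i$ in the next frame. The latest of these is cell $z_i+1$. Since $e_{z_i+1}(f+1)=e_{z_i}(f)+1$, it lies at distance $D-G-1$ and is covered. So in every frame the cells $\{0,\dots,N\}\setminus\{z_1,\dots,z_n\}$ survive.

**Local arms.** In every frame, each local arm takes the highest remaining cell as a head. A request also takes the highest remaining cell that its first head does not cover. Heads in different frames are at least $(P-N)G\ge(N+1)G$ apart.

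We check by induction that the first head of arm $a$ is cell $a$, or possibly $a-1$ when $a=v_i$, and that all other remaining cells are covered.

- A cap covers all remaining cells, because $e_a\le\lceil a/B\rceil$.
- Consider a variable request. If $u_i(f)=1$, then $e_{2v_i}=2r_i$ and $e_{v_i}=r_i-1$. By (★) the second head is $v_i$, and it covers cell 0. If $u_i(f)=0$, then $e_{2v_i}-e_{v_i}=r_i-1$. The second head is then $v_i-1$, and it too covers cell 0. The cap labelled $v_i$ later takes whichever of the two cells is left.
- Consider a demand with target $w$, and note that $e_w=0$. Its request $(a,w,r)$ takes the highest remaining cell that is at most $w$ if $e_a\ge r$, and at most $w-1$ otherwise. At least one of its pairs has $e_a\ge r$, so its requests remove exactly its own interval. Their second heads cover cell 0 because $a>B>2w$.

Cell 0 of every frame survives, which gives the set $D\mathbb Z$.

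**Counters.** For period $2^iPG$, use the odd multiples of $2^{i-1}D$ as heads. Since $2^{i-1}D<2^iPG\le2^iD$, this is valid and $2^iD\mathbb Z$ survives. In the last step, the head $0$ covers $JD$. The list is passable.

### B.4 Passable Lists Give Satisfiable Formulas

Fix steps that leave a nonempty set. Let $X$ be the set left by the spacers and $Y$ the set left by the local arms. By Lemma 4, $X$ is $G$-separated.

**Step 1: there are no spare points.** Take $y\in Y$ and build its trace backwards through the local arms only. Every arm adds at least one head. Just before the heads of request $(a,w,r)$ are added, the trace has at least $a-|\Sigma|>a-w$ points. One head of this request covers at most $a-w$ points of $X$, so the request adds at least two heads. The trace therefore has at least
$$1+(N-|\Sigma|)+(m+n)=N-n+1$$
points. They lie in $(y-PG,y]$, because the local periods sum to less than $PG$.

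Each long arm also has a head in this interval that covers $y$. Together these are at least $P$ distinct points of $X$, and the interval holds at most $P$. So all the counts are exact:

- each cap adds one head to the trace, and each request adds two;
- each long arm has exactly one head in the interval;
- the interval contains no other point of $X$.

In particular, $y$ is the only point of $Y$ in the interval, and $Y$ is $PG$-separated.

**Step 2: there are $J$ consecutive frames.** The last counter needs two points at distance at most $JD$. Applying Lemma 4 to the other counters gives points $y_0<\dots<y_J$ of $Y$ with

$$y_J-y_0\le JD. \tag{2}$$

Every gap is at least $PG$, so every gap is at most $PG+JE<PG+G$. Hence $X\cap(y_{f-1},y_f]$ consists of exactly the $P$ points found in Step 1. These form a frame, and

$$e_{P-1}(f)\le y_f-y_{f-1}-PG. \tag{3}$$

In Steps 3–6 we fix one frame and its trace.

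**Step 3: bounds on the heads.** Let $\pi_a$ be the cell of the first head that local arm $a$ adds to the trace. This head precedes all trace points added by arms later in the list, so $\pi_a$ strictly decreases along the list. The only head of a cap covers cell 0, which gives $\pi_a\le a$. For a request, $\pi_a<\pi_{a+1}\le a+1$ by induction. Thus $\pi_a\le a$ for every label.

Let $\sigma$ be the cell of the second head of request $(a,w,r)$. The two heads cover all trace points that survive the request. So $\sigma$ is the highest remaining trace cell that the first head does not cover, and it covers cell 0. Separation of the heads gives
$$(\pi_a-\sigma)G+e_{\pi_a}-e_\sigma\ge(a-w)G+r.$$
Since depths are below $G$,

$$\sigma\le w,\qquad\text{and }\sigma=w\text{ only if }\pi_a=a\text{ and }e_a\ge r. \tag{4}$$

**Step 4: every demand is met.** The arms labelled $1,\dots,q-1$ have distinct first heads in cells $1,\dots,q-1$, and so fill those cells. Every second head is therefore at least $q$.

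Take a demand with target $w$. The demands with targets at most $w$ have $w-q+1$ requests in all. By (4), their second heads fill cells $q,\dots,w$. Only a request of the given demand can fill cell $w$. So every demand has a pair $(a,r)$ with

$$\pi_a=a\quad\text{and}\quad e_a\ge r. \tag{5}$$

**Step 5: the trace has the intended shape.** By (5), $\pi_{z_i+1}=z_i+1$. The next arm has label $z_i-1$, so cell $z_i$ is not a first head. It is not a second head either, since second heads are at most $v_n<z_1$.

The trace has $N-n+1$ cells, all at most $N$. It must therefore be $\{0,\dots,N\}\setminus\{z_1,\dots,z_n\}$. Consequently $\pi_a=a$ for all labels $a>v_n$, and the cells $z_1,\dots,z_n,N+1,\dots,P-1$ are the heads of the long arms.

**Step 6: the truth values are consistent.** Call block $r$ *lit* if $e_{rB}\ge r$. We show that blocks $r_i$ and $2r_i$ are not both lit.

Second heads of demand requests lie below $B$. Using (★) in the order $i=n,\dots,1$, we see that cells $v_i$ and $v_i-1$ both remain when the $i$-th variable request acts, and that its second head is one of them.

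- Suppose that the second head is $v_i$. It covers cell 0, so $e_{v_i}<r_i$ and block $r_i$ is not lit.
- Suppose that it is $v_i-1$. Then $e_{2v_i}-e_{v_i}<r_i$, and cell $v_i$ is a first head. Each pair $\{v_j-1,v_j\}$ contains one label and one first head. So there are as many labels as first heads above $v_i$, and hence $\pi_{v_i}=v_i$. The cap labelled $v_i$ covers cell 0, which gives $e_{v_i}\le r_i$. Thus $e_{2v_i}<2r_i$ and block $2r_i$ is not lit.

Define $u_i(f)=1$ exactly when block $2r_i$ is lit in frame $f$. Then a lit block owned by $u_i$ or $\neg u_i$ has a true owner.

**Step 7: adjacent frames agree.** By (5) for the last demand, $e_{P-1}(f)\ge E$ in every frame. Together with (2) and (3), this gives $y_f-y_{f-1}=D$ for all $f$.

Cell $P-1$ is at distance at least $D-G$ from cell 0, so it can only be the head of the first long arm. For $f<J$, cell $z_i$ of frame $f$ is therefore a head of an arm of period $D-G$. Its distance to cell $a$ of frame $f+1$ is
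$$D-(a-z_i)G+e_{z_i}(f)-e_a(f+1).$$

For $a\ge z_i+2$ this is less than $D-G$, so these cells are not heads of that arm. Cell $z_i+1$ of frame $f+1$ belongs to a trace, so it survives the arm. It must then be covered by the head at cell $z_i$ of frame $f$, which gives
$$e_{z_i+1}(f+1)>e_{z_i}(f).$$
If the block of $u_i'$ is lit in frame $f$, it follows that $e_{2v_i}(f+1)\ge2r_i$, that is, $u_i(f+1)=1$.

**Step 8: the clauses hold.** By (5) and the monotonicity of depths, in every frame each clause has a literal whose block is lit. By Steps 6 and 7, $\varphi(u(f),u(f+1))$ holds for $1\le f<J$. So $\varphi$ is satisfiable.

### B.5 Completing the Proof

*Proof of Theorem 3:* For membership, guess the outcomes one at a time and simulate the benchmark, storing only the remaining cool-down times. Accept if arm $M$ is selected. This takes polynomial space, so the problem is in PSPACE by Savitch's theorem. By Lemma 2(a), at most $\Lambda$ outcomes are needed, so the unary problem is in NP.

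For hardness, suppose that the list of Section B.2 has $k$ periods with sum $S$. Append $K\ge1$ arms of period $2SK$, so that $M=k+K$. If the list is not passable, then $\kappa\le k$ by Theorem 1.

If it is passable, take the full trace of a surviving point and translate that point to 0. The trace spans less than $S$, so its translates by $2S\mathbb Z$ together give valid heads under which $2S\mathbb Z$ survives. This set consists of $K$ residue classes modulo $2SK$. Let each of the first $K-1$ appended arms take one class as its heads. One class survives, so $\kappa=M$.

Choose $K=k^{\lceil1/\varepsilon\rceil}$, so that $k\le M^\varepsilon$. Periodic satisfiability then gives PSPACE-hardness for binary durations. Ordinary satisfiability, for which $J=2$ and all periods are polynomially bounded, gives NP-hardness for unary durations. ∎
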